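\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Lemma,sibling=thm]{lemma}
\declaretheorem[name=Corollary,sibling=thm]{cor}
\declaretheorem[name=Definition,sibling=thm,style=definition]{defn}
\declaretheorem[name=Remark,sibling=thm,style=definition]{rem}

\title{Revealers in the Three-Box Caching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
J\'anosik, Mikl\'os, Simon and Z\'olomy showed that the value of the \emph{Multiple Caching Game} can depend on who selects the revealed treasure. With three boxes, three treasures and queries of at most two boxes, it is $\frac35$, $\frac{12}{19}$ or $\frac23$ according as the revealer is adversarial, random or cooperative. We give a short, self-contained proof of all three values by viewing the search as a walk on a triangle. One lemma on two treasures replaces the case analysis of the first two games. The third value follows from Euler's theorem on trails, and with three boxes and queries of at most two it stays $\frac23$ for any positive number of treasures.
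\end{abstract}

\section{Introduction}

In P\'alv\"olgyi's Multiple Caching Game \cite{P}, a hider (he) puts $d$ identical treasures into $n$ boxes, any number per box. In each round a searcher (she) queries a set of at most $k$ boxes. If all of these are empty, she loses. Otherwise one treasure is taken out of one of them, and she learns which box it came from; we call this box the \emph{answer}. She wins once no treasure is left. The value of the game is her winning probability under optimal play. The game grew out of Cs\'oka's work \cite{C} on a continuous caching game of Alpern, Fokkink, Lidbetter and Clayton \cite{AFLC}.

When several queried boxes are non-empty, the answer is selected by a \emph{revealer}, who sees the allocation and the queries. Following \cite{JMSZ}, we consider three revealers. In all three games, the treasures are placed by a hider who wants the searcher to lose.

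\begin{defn}
The \textbf{adversary revealer} plays on the hider's side. The \textbf{random revealer} takes a uniformly random treasure among those in the queried boxes. The \textbf{cooperative revealer} follows a rule agreed with the searcher beforehand. The respective values are $v_M(n,d,k)$, $v_{Mr}(n,d,k)$ and $v_{Mc}(n,d,k)$.
\end{defn}

P\'alv\"olgyi \cite[Section 5]{P} asked whether these values can differ. J\'anosik, Mikl\'os, Simon and Z\'olomy \cite[Theorem 1.8 and Section 3.3]{JMSZ} proved that they can.

\begin{restatable}[J\'anosik, Mikl\'os, Simon, Z\'olomy]{thm}{mainthm}\label{main}
The choice of revealer can change the value of the game. More precisely,
\[
v_M(3,3,2)=\frac35,\qquad v_{Mr}(3,3,2)=\frac{12}{19},\qquad v_{Mc}(3,3,2)=\frac23 .
\]
\end{restatable}

Theirs is the only earlier proof that we know. It obtains the first two upper bounds by testing two computer-found hiding strategies against every combination of second query, second answer and third query, which makes $36$ cases. The matching search strategies are given as diagrams, and the cooperative game has its own case analysis.

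Our proof is built on one rule for the searcher, which we call \emph{walking}: keep the box that answered and exchange the other one. In Section \ref{three} we show that, under a simple condition, walking is the best last move. In Section \ref{bounds} this reduces the first two upper bounds, simultaneously, to three sums of two terms. Walking also settles the cooperative game for any number of treasures.

\begin{restatable}{thm}{coopthm}\label{coop}
For every $d\ge1$ we have $v_{Mc}(3,d,2)=\frac23$.
\end{restatable}

As a consequence, $v_M(3,d,2)<v_{Mc}(3,d,2)$ for all $d\ge3$; see Corollary \ref{alld}.

Several ingredients come from earlier work. For two treasures, walking is P\'alv\"olgyi's strategy for the $(3,2,2)$ game \cite[Section 4]{P}. Fixing a hiding distribution and counting answer sequences is the method of Cs\'oka \cite{C} and P\'alv\"olgyi \cite[Lemma 3]{P}. Our hiding distributions interpolate between the two found in \cite{JMSZ}. Our search strategy for the random revealer is the one given there, written as a mixture, and the one for the adversary differs from theirs only in the last query. What we add is the link with Euler trails, Lemma \ref{last}, and the resulting common proof of the bounds. The only outside result used is Euler's theorem.

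\section{The Multiple Caching Game with three boxes}\label{three}

From now on $n=3$ and $k=2$, and $x,y,z$ denote the three boxes in some order.

\begin{defn}
The searcher \textbf{walks} if, after the query $\{x,y\}$ and the answer $x$, her next query is $\{x,z\}$.
\end{defn}

To explain the name, take the three two-box queries as the vertices of a multigraph, and draw each treasure as an edge between the two queries that contain its box. In each round the searcher stands at a vertex, and the revealer deletes an edge there. Walking means moving to the other end of the deleted edge; see Figure \ref{fig}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node[draw,rounded corners] (A) at (0,0) {$\{1,2\}$};
\node[draw,rounded corners] (B) at (4,0) {$\{1,3\}$};
\node[draw,rounded corners] (C) at (2,2) {$\{2,3\}$};
\draw[blue,thick] (A) to[bend left=12] node[above] {$1$} (B);
\draw[blue,thick] (A) to[bend right=12] node[below] {$1$} (B);
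\draw[blue,thick] (B) -- node[above right] {$3$} (C);
\end{tikzpicture}
\caption{Two treasures in box $1$ and one in box $3$. A walking searcher wins from $\{1,3\}$ if the answers are $1,1,3$, and from $\{2,3\}$ with the answers $3,1,1$.}\label{fig}
\end{figure}

We use Euler's theorem in the following form (see, e.g., \cite[Chapter I]{B}). Suppose that the edges of a finite multigraph all lie in one component. If all degrees are even, then a trail using every edge exactly once starts at each non-isolated vertex. If exactly two vertices have odd degree, then such a trail starts at each of these two.

\coopthm*

\begin{proof}
If the hider puts everything in one uniformly random box, the first query succeeds with probability at most $\frac23$.

Conversely, fix any allocation. Its multigraph has three vertices, so any two edges meet, and the number of odd degrees is $0$ or $2$. By Euler's theorem, at least two vertices are starting points of trails through all the edges. The searcher starts at a uniformly random vertex and always walks. If such a trail starts there, the revealer hands over the treasures in the order of the trail, and she wins.
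\end{proof}

Now suppose that two treasures remain. We record their boxes as an unordered \emph{pair}, such as $xx$ or $xy$. It is convenient to use \emph{weights}, that is, probabilities multiplied by a common positive constant.

\begin{lemma}\label{last}
Suppose that two treasures remain and the searcher queries $\{x,y\}$.
\begin{enumerate}
\item[(i)] If she then walks, she loses exactly on the pairs $zz$ and $xy$, whatever the revealer does.
\item[(ii)] Let each pair $p$ have weight $w(p)$, where $w(p)\ge\frac12w(xy)$ for all $p\ne zz$, and let a fair coin decide the answer on the pair $xy$. Then every deterministic choice of last queries loses weight at least $w(zz)+w(xy)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $zz$ she loses at once. After the answer $x$, her last query misses some box $u$, and she loses if the pair was $xu$. When she walks, the only missed box is $y$. The answer $y$ is symmetric, which proves (i).

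In (ii), the event that the answer is $x$ and the pair was $xu$ has weight $\frac12w(xy)$ if $u=y$, and weight $w(xu)\ge\frac12w(xy)$ otherwise. So, in addition to $w(zz)$, she loses at least $\frac12w(xy)$ after the answer $x$, and likewise after the answer $y$.
\end{proof}

\section{Bounds and strategies for three treasures}\label{bounds}

Let $d=3$. After a successful first query of two boxes, we write $a$ for the answer, $b$ for the other queried box, and $c$ for the omitted box. The six possible remaining pairs fall into three \emph{classes} of the form $\{zz,xy\}$:
\[
\{aa,bc\},\qquad \{bb,ac\},\qquad \{cc,ab\}.
\]
By Lemma \ref{last}(i), the searcher can give up any one class and win on the other two. We choose the hider's strategy so that she can do no better.

\subsection{One hiding strategy for both upper bounds}

\begin{defn}
When both queried boxes are non-empty, the \textbf{$q$-revealer} acts as follows. If they hold one treasure each, he tosses a fair coin. If they hold one and two treasures, he answers with the former box with probability $q$.
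\end{defn}

The random revealer is the $\frac13$-revealer, and the adversary is free to act as the $\frac12$-revealer.

\begin{thm}\label{upper}
Let $\frac13\le q\le\frac12$. The $(3,3,2)$ game with the $q$-revealer has value at most $\frac{12}{17+6q}$.
\end{thm}

\begin{proof}
The hider gives weight $\frac12+q$ to each of the three allocations that use a single box, and weight $1$ to each of the other seven. The total is $\frac{17+6q}{2}$, so it suffices to show that every deterministic search strategy wins weight at most $6$.

A winning sequence of three answers determines the allocation, so it has weight at most $1$. Hence a first query of fewer than two boxes wins at most $4$. Assume that the first query has two boxes. We show that each of its two possible answers contributes at most $3$.

Fix the first answer $a$. A second query of fewer than two boxes leaves at most two winning sequences, so assume that the second query is $\{x,y\}$. Let $w(p)$ be the weight of the event that the first answer is $a$ and the pair $p$ remains. This is the weight of the allocation consisting of $a$ and $p$, times the probability that it gives the answer $a$:
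\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc|cc|cc}
p & aa & bc & bb & ac & cc & ab\\ \hline
w(p) & \frac12+q & \frac12 & q & 1 & 1 & 1-q
\end{array}
\]
Lemma \ref{last}(ii) applies. Indeed, all weights lie in $[\frac12,1]$ except possibly $w(bb)$. That weight matters only if $z\ne b$, and then $xy$ is $ab$ or $bc$, so $w(xy)\le1-q\le2q=2w(bb)$.

Thus the searcher loses at least the weight of one class. The classes weigh $1+q$, $1+q$ and $2-q$, and the last is a heaviest one. So she wins at most $(1+q)+(2-q)=3$.
\end{proof}

The proof also explains the weight $\frac12+q$: it makes the first two classes equally costly to give up.

\subsection{Search strategies}

\mainthm*

\begin{proof}
Theorem \ref{coop} gives the cooperative value. Theorem \ref{upper} with $q=\frac12$ and $q=\frac13$ gives the other two upper bounds. It remains to match them.

The searcher first queries two uniformly random boxes. Suppose that she then wins with probability $f(p)$ when the pair $p$ remains. Against a fixed allocation of type $3+0+0$, $1+1+1$ or $2+1+0$, her winning probability is, respectively,
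\begin{equation}\label{pay}
\tfrac23f(aa),\qquad f(bc),\qquad \tfrac13\bigl(f(cc)+f(ac)+qf(bb)+(1-q)f(ab)\bigr).
\end{equation}
For the last expression, note that the omitted box holds two, one or no treasures, each with probability $\frac13$. In the third case, $q$ denotes the probability that the lone treasure is revealed first. It equals $\frac13$ for the random revealer, and may be anything in $[0,1]$ for the adversary.

For the last two rounds she draws one of the following plans at random.
\begin{itemize}
\item $S_z$, for $z\in\{a,b,c\}$: query the two boxes other than $z$, then walk.
\item $T$: query $\{a,c\}$ twice.
\item $U$: query $\{a,c\}$; walk if the answer is $a$, and repeat the query if it is $c$.
\end{itemize}
The table gives their winning probabilities. The first three rows are Lemma \ref{last}(i). Only the entry of $U$ at $ac$ depends on the revealer, and we use $U$ only with the random one.
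\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cc|cc|cc}
 & aa & bc & bb & ac & cc & ab\\ \hline
S_a & 0&0&1&1&1&1\\
S_b & 1&1&0&0&1&1\\
S_c & 1&1&1&1&0&0\\
T   & 1&0&0&1&1&0\\
U   & 1&0&0&\frac12&1&1\\ \hline
S_a+3S_b+3S_c+3T & 9&6&4&7&7&4\\
S_a+12S_b+6U & 18&12&1&4&19&19
\end{array}
\]
Against the adversary she uses the mixture $\frac1{10}(S_a+3S_b+3S_c+3T)$. Since $f(bb)=f(ab)$, his choice of $q$ has no effect. All three numbers in \eqref{pay} equal $\frac6{10}$, because
\[
\tfrac23\cdot9=6=\tfrac13(7+7+4).
\]
Against the random revealer she uses $\frac1{19}(S_a+12S_b+6U)$. All three numbers equal $\frac{12}{19}$, because
\[
\tfrac23\cdot18=12=\tfrac13\left(19+4+\tfrac13\cdot1+\tfrac23\cdot19\right).\qedhere
\]
\end{proof}

\begin{rem}
For the plan $S_b$ and $q=0$, the numbers in \eqref{pay} are $\frac23$, $1$ and $\frac23$. So with three treasures the cooperative revealer need not see the omitted box: it is enough to answer with a fullest queried box.
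\end{rem}

\subsection{A gap for every $d\ge3$}

The adversary's bound extends to more treasures by the monotonicity argument of \cite[Lemma 2.2 and Theorem 2.3]{JMSZ}, which we include.

\begin{cor}\label{alld}
For every $d\ge3$ we have $v_M(3,d,2)\le\frac35<\frac23=v_{Mc}(3,d,2)$.
\end{cor}

\begin{proof}
The hider places three treasures as in Theorem \ref{upper} with $q=\frac12$, and openly adds $d-3$ spare ones to box $1$. Whenever box $1$ is queried and a spare treasure is left, he hands over a spare one. In all other rounds he acts as the $\frac12$-revealer on the original three. The searcher can predict the rounds of the first kind and their answers. Skipping them turns her strategy into one for three treasures, which wins whenever the original does. Hence she wins with probability at most $\frac35$. The equality is Theorem \ref{coop}.
\end{proof}

\end{document}
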